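# A short proof of strong consistency for curve clustering with B-splines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Noisy curves are often grouped by fitting a regression spline to each of them and applying *k*-means to the coefficients. Abraham *et al.* (2003) stated a strong consistency theorem for this procedure, in which first the number of measurements per curve and then the number of curves go to infinity. We give a short, self-contained proof under their assumptions. It evaluates the *k*-means criterion at finitely many fixed sets, so that the ordinary strong law of large numbers is the only probabilistic tool. The estimated centres are shown to approach the set of optimal centres. This yields the original statement when the minimizers are unique, as that statement presupposes. An example shows that uniqueness does not follow from the assumptions.

*Key words:* B-splines, clustering, compactification, functional data, *k*-means, strong consistency

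## 1. Introduction

In many applications each observational unit is a curve, recorded with error at its own sampling times. Abraham *et al.* (2003) proposed to cluster such data by running *k*-means on least-squares B-spline coefficients. Their main result, theorem 1, is the strong consistency of the resulting centres. The present paper asks how little is needed to prove it.

The original proof has three parts. Consistency without measurement errors is taken from Lemaire (1983), the spline coefficients are controlled by entropy bounds (Van de Geer, 1987), and the two are joined by epi-convergence (Rockafellar & Wets, 1998). Zambom *et al.* (2021) adapted the first two parts to surfaces. For the first part, one could turn instead to a uniform law of large numbers (Pollard, 1981), to the Wasserstein distance (Pollard, 1982; Graf & Luschgy, 2000), to Γ-convergence (Thorpe *et al.*, 2015) or to the continuity of a set-valued map (Jaffe, 2022). Each of these routes needs a form of convergence stronger than pointwise convergence of the criterion.

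Pointwise convergence is enough, however, if the criterion may be evaluated at infinite sets. The mean squared distance from the data to a set makes sense for every set, and it can only decrease when the set grows. Hence a single large set with a poor score rules out every choice of centres inside it. A covering argument in the manner of Wald (1949) shows that finitely many such sets rule out all choices far from the optimum. At a fixed set, sampling is handled by the law of large numbers and measurement error by continuity.

Section 2 recalls the procedure and section 3 states the results. Section 4 is an example concerning uniqueness. In section 5 we compare the proof with earlier ones. The proofs are given in full in the appendix.

## 2. Description of the procedure

### 2.1. Fitting the curves

Let $B=(B_1,\ldots,B_p)'$ be a fixed B-spline basis on $[a,b]$. The curve $G^i$ is observed through

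$$y^i_j=G^i(x^i_j)+\varepsilon^i_j,\qquad j=1,\ldots,m_i,$$

where the design points and the errors are the first $m_i$ terms of infinite sequences. The least-squares coefficients are

$$\hat\beta^i=\Big(\frac1{m_i}\sum_{j=1}^{m_i}B(x^i_j)B(x^i_j)'\Big)^{-1}\frac1{m_i}\sum_{j=1}^{m_i}y^i_jB(x^i_j),\tag{1}$$

whenever the inverse exists. For a sample of $n$ curves we put $m=\min\{m_1,\ldots,m_n\}$. A subscript $m$ indicates dependence on $(m_1,\ldots,m_n)$, and $m\to\infty$ allows these $n$ numbers to grow at any rates.

### 2.2. Clustering the coefficients

For **any** set $A\subset\mathbb R^p$, let $\rho(\beta,A)=\inf_{t\in A}\|\beta-t\|$ be the Euclidean distance from $\beta$ to $A$, with $\rho(\beta,\emptyset)=\infty$. Define

$$\hat u_{n,m}(A)=\frac1n\sum_{i=1}^n\rho(\hat\beta^i,A)^2 .$$

Let $F$ be the family of non-empty subsets of $\mathbb R^p$ with at most $k$ points. Let $(M_n)_n$ be an increasing sequence of non-empty compact sets with union $\mathbb R^p$. The estimated set of centres $\hat z^n_m$ is any minimizer of $\hat u_{n,m}$ over $F_n=\{z\in F\mid z\subset M_n\}$.

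## 3. Strong consistency of the centres

Let $\nu$ be a probability measure on $[a,b]$, and let the curves $G^i$ be independent and identically distributed (i.i.d.) random elements of $L^2(\nu)$. Write $\beta^i$ for the coefficient vector of the orthogonal projection of $G^i$ onto the span of $B_1,\ldots,B_p$. It is well defined under (A2) below. The $\beta^i$ are i.i.d., and we call their law $\mu$. The error-free criterion and the population criterion are

$$u_n(A)=\frac1n\sum_{i=1}^n\rho(\beta^i,A)^2,\qquad u(A)=\int\rho(\beta,A)^2\,\mu(d\beta).$$

The proof rests on the monotonicity

$$z\subset A\quad\Longrightarrow\quad u(z)\ge u(A)\ \text{ and }\ \hat u_{n,m}(z)\ge\hat u_{n,m}(A).\tag{2}$$

Put $u^\star=\inf_{z\in F}u(z)$ and $Z^\star=\{z\in F\mid u(z)=u^\star\}$. Let $h$ be the Hausdorff metric, and let $h(z,Z^\star)=\inf_{z^\star\in Z^\star}h(z,z^\star)$, which is infinite if $Z^\star$ is empty. The assumptions are those of Abraham *et al.* (2003), with the same numbering. The first one says that all $k$ centres are useful.

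**(A1)** $u^\star<\inf\{u(z)\mid \operatorname{card}z<k\}$.

**Proposition 1**
*Assume (A1) and let $\eta>0$. There are finitely many non-empty sets $A_1,\ldots,A_N\subset\mathbb R^p$, $N\ge1$, such that $u(A_s)>u^\star$ for all $s$, and every $z\in F$ contained in none of them satisfies $h(z,Z^\star)<\eta$.*

This proposition is proved in appendix 1. It involves no data: the sets depend only on $\mu$, $k$ and $\eta$. The remaining assumptions concern the measurements.

**(A2)** For each $i$, the points $x^i_1,x^i_2,\ldots$ are i.i.d. with law $\nu$. The functions $B_1,\ldots,B_p$ are linearly independent in $L^2(\nu)$.

**(A3)** Each $G^i$ is continuous and of bounded variation on $[a,b]$.

**(A4)** The errors are i.i.d., centred, of finite variance, and independent of the curves and of the design.

For continuous splines, independence in $L^2(\nu)$ is the same as independence on the support of $\nu$, which is the original wording. In every case it is the condition under which the $\beta^i$ are defined.

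**Theorem 1**
*Under (A1)–(A4), the set $Z^\star$ is non-empty and the following statements hold with probability one.*

*(i) For every $n$ and all sufficiently large $m$, the criterion $\hat u_{n,m}$ is defined and has a minimizer over $F_n$.*

*(ii) For every choice of minimizers $\hat z^n_m$,*

$$\lim_{n}\ \limsup_{m}\ h(\hat z^n_m,Z^\star)=0 .$$

*(iii) For every $n$ such that $u_n$ has a unique minimizer $z^n$ over $F_n$, we have $\lim_m h(\hat z^n_m,z^n)=0$. Consequently, if $Z^\star=\{z^\star\}$ and $z^n$ is unique for all large $n$, then*

$$\lim_n\lim_m h(\hat z^n_m,z^\star)=0 .\tag{3}$$

The proof is in appendix 2. Statements (i) and (3) make up theorem 1 of Abraham *et al.* (2003). That theorem is formulated after their proposition 1, which asserts that $z^\star$ and $z^n$ are unique. We thus recover it exactly whenever this assertion is true. The next section shows that the assertion can fail, and that (3) can fail with it. Statement (ii) holds in all cases.

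## 4. An example with three curves

Take cubic splines, $\nu$ uniform, zero errors and $k=2$. Let $M_n$ be the closed ball of radius $n$ about the origin. Let $G^i=T_iB_1$, where the $T_i$ are i.i.d. and equal $-1,0,1$ with positive probabilities $q_{-1},q_0,q_1$. Then (A2)–(A4) hold, and $\hat\beta^i=\beta^i=(T_i,0,\ldots,0)'$ as soon as (1) is defined. We identify this vector with $T_i$.

An optimal pair of centres places one centre at an atom and the other at the weighted mean of the remaining atoms $s$ and $t$. The cost of such a pair is $q_sq_t(s-t)^2/(q_s+q_t)$.

Suppose first that the three probabilities equal $1/3$. Then $u^\star=1/6$, while the best single centre costs $2/3$, so (A1) holds. There are two minimizers, $\{-1,1/2\}$ and $\{-1/2,1\}$. For large $n$, the empirical minimizer groups $0$ with whichever of $-1$ and $1$ is rarer in the sample. The difference between these two counts is a symmetric random walk, which almost surely takes both signs infinitely often. Both elements of $Z^\star$ are therefore limit points of the estimated centres, and no set $z^\star$ satisfies (3).

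Suppose next that $(q_{-1},q_0,q_1)=(1/2,1/4,1/4)$. Now (A1) holds and $z^\star=\{-1,1/2\}$ is the only minimizer. When $n$ is a multiple of 3, the three sample counts are equal with positive probability. On this event $\hat z^n_m$ may alternate, as $m$ grows, between the two pairs above. Then $h(\hat z^n_m,z^\star)$ alternates between $0$ and $1/2$. This explains the upper limit in (ii).

Abraham *et al.* (2003, appendix 1) derive uniqueness from strict convexity of the criterion. The last step of that derivation bounds a minimum of sums above by the sum of the minima, whereas the inequality goes the other way.

## 5. Discussion

The closest earlier argument is the consistency proof of Wald (1949), with the parameter space compactified as in Van der Vaart (1998, section 5.2.1). Wald covers the poor parameters by finitely many neighbourhoods and applies the law of large numbers to the extreme value of the loss over each one. Our sets $A_s$ play this role. The observation used here is that, for *k*-means, this extreme value is again a squared distance to a set. One pointwise limit therefore serves for both the upper and the lower bound, and it absorbs the measurement errors as well.

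Other ingredients are also classical. Letting centres escape to infinity is a standard device in quantization (see Sabin & Gray, 1986; García Trillos & Slepčev, 2018). The passage from countably many test functions to all continuous ones follows Varadarajan (1958). Convergence to the set of minimizers is known in the error-free case; see for instance Jaffe (2022, theorem 1.2). Our contribution is the proof, which uses none of the existing consistency results.

Compared with Abraham *et al.* (2003), the entropy bounds are replaced by formula (1), and neither Lemaire's theorems nor epi-convergence is needed. Compared with Pollard (1981) and Thorpe *et al.* (2015), there is no preliminary step confining the empirical centres to a ball, and no uniform law or Γ-limit to establish.

The shortest earlier route known to us for the error-free part goes through the Wasserstein distance. It has three steps: a Lipschitz bound for the square root of the criterion as a function of the measure, almost sure Wasserstein convergence of the empirical measure, and a compactness argument showing that nearly optimal centres are close to optimal ones. Proposition 1 is a compactness argument of about the same length as the third step, and it makes the first two unnecessary. It also gives the existence of optimal centres.

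The proof does not use bounded variation in (A3), or more than a first moment in (A4). It does not use the convexity of $M_n$ required in the original paper. The design may depend on the curves, and the B-splines may be replaced by any bounded Borel functions satisfying (A2). Like the original theorem, ours concerns global minimizers and an iterated limit, and it gives no rate. For rates of growth of the basis, with a different estimator, see Yamamoto & Terada (2024).

## Appendix

### Appendix 1: Proof of proposition 1

Let $X=\mathbb R^p\cup\{\infty\}$ be the one-point compactification of $\mathbb R^p$. For $c=(c_1,\ldots,c_k)\in X^k$, put $z_c=\{c_1,\ldots,c_k\}\setminus\{\infty\}$. This set is empty or belongs to $F$, so $u(z_c)\ge u^\star$. We attach to each $c$ an open neighbourhood $V_c$ in $X^k$.

*First case: $u(z_c)=u^\star$.* By (A1), no coordinate of $c$ is $\infty$, and $z_c\in Z^\star$. Let $V_c$ be the product of the open balls of radius $\eta$ about $c_1,\ldots,c_k$. Then $h(z_e,Z^\star)<\eta$ for all $e\in V_c$.

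*Second case: $u(z_c)>u^\star$.* For $r=1,2,\ldots$, consider the non-empty open set

$$U_r=\{t\in\mathbb R^p\mid \rho(t,z_c)<1/r\ \text{ or }\ \|t\|>r\}.$$

By the triangle inequality,

$$\rho(\beta,U_r)\ge\min\{\rho(\beta,z_c)-1/r,\ r-\|\beta\|\}.$$

The right-hand side tends to $\rho(\beta,z_c)$, also when $z_c$ is empty. By Fatou's lemma, $\liminf_r u(U_r)\ge u(z_c)>u^\star$. Let $A(c)$ be one of the $U_r$ with $u(U_r)>u^\star$, and let $V_c=(A(c)\cup\{\infty\})^k$. Then $z_e\subset A(c)$ for all $e\in V_c$.

As $X^k$ is compact, finitely many $V_c$ cover it. Let $A_1,\ldots,A_N$ be the sets $A(c)$ attached to those that come from the second case. There is at least one, because $(\infty,\ldots,\infty)$ is covered. Every $z\in F$ equals $z_e$ for some $e\in X^k$. If $z$ lies in no $A_s$, then $e$ is covered by a neighbourhood from the first case, and so $h(z,Z^\star)<\eta$. ∎

### Appendix 2: Proof of theorem 1

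We begin with the limit of the criterion at a fixed set.

**Proposition 2**
*Assume (A2)–(A4). Almost surely, for every $i$, the vector $\hat\beta^i$ is defined for large $m_i$ and tends to $\beta^i$. Moreover, for each fixed non-empty $A\subset\mathbb R^p$,*

$$\lim_n\lim_m\hat u_{n,m}(A)=u(A)\quad a.s.\tag{4}$$

*Proof.* Fix $i$ and drop it from the notation. By (A2), the matrix $Q=\int BB'\,d\nu$ is invertible, and the normal equations give $\beta=Q^{-1}\int GB\,d\nu$. The function $B$ is bounded. By (A2) and (A4), the pairs $(x_j,\varepsilon_j)$ are i.i.d. with $\mathbb E[\varepsilon_jB(x_j)]=0$. The strong law of large numbers thus gives, on one event of probability one,

$$\frac1m\sum_{j=1}^mB(x_j)B(x_j)'\to Q,\qquad\frac1m\sum_{j=1}^m\varepsilon_jB(x_j)\to0,\qquad\frac1m\sum_{j=1}^mg(x_j)B(x_j)\to\int gB\,d\nu$$

for all the monomials $g(x)=1,x,x^2,\ldots$

Both sides of the last limit are linear in $g$ and have norm at most $\sup|g|\cdot\sup\|B\|$. By the Weierstrass approximation theorem, this limit holds on the same event for every continuous $g$. By (A3), it holds for $g=G$. Substituting the three limits in (1) shows that $\hat\beta$ is eventually defined and tends to $\beta$. Since there are countably many curves, the first claim follows.

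As $\rho(\cdot,A)$ is continuous, we get $\lim_m\hat u_{n,m}(A)=u_n(A)$ for every $n$. The strong law for the non-negative i.i.d. variables $\rho(\beta^i,A)^2$ then gives (4). ∎

*Proof of theorem 1.* (i) By proposition 2, $\hat\beta^1,\ldots,\hat\beta^n$ are defined for large $m$. The criterion is then a continuous function of $(c_1,\ldots,c_k)$ on the compact set $M_n^k$, so it attains its minimum.

(ii) Fix $\eta>0$ and take $A_1,\ldots,A_N$ from proposition 1. Since $\min_su(A_s)>u^\star$, there is a non-random $w\in F$ with

$$u(w)<\min_s u(A_s).$$

By (2), $w$ lies in no $A_s$. Hence $h(w,Z^\star)<\eta$, which shows that $Z^\star$ is non-empty.

The finite set $w$ lies in $M_n$ for large $n$. Apply (4) to the $N+1$ sets $w,A_1,\ldots,A_N$. Almost surely, for all large $n$ and then all large $m$, every minimizer satisfies

$$\hat u_{n,m}(\hat z^n_m)\le\hat u_{n,m}(w)<\min_s\hat u_{n,m}(A_s).$$

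By (2) again, $\hat z^n_m$ lies in no $A_s$, and hence $h(\hat z^n_m,Z^\star)<\eta$. Taking $\eta=1,1/2,1/3,\ldots$ proves (ii). The exceptional null set does not depend on the choice of minimizers.

(iii) Fix $n$ and list the points of $\hat z^n_m$, with repetitions if necessary, as an element of $M_n^k$. From any sequence along which $m\to\infty$, extract a subsequence on which these elements converge to some $c\in M_n^k$. The criterion is jointly continuous in the coefficients and the centres. For each $z\in F_n$, the inequality $\hat u_{n,m}(\hat z^n_m)\le\hat u_{n,m}(z)$ therefore passes to the limit and gives $u_n(z_c)\le u_n(z)$. By uniqueness, $z_c=z^n$. As the initial sequence was arbitrary, $h(\hat z^n_m,z^n)\to0$.

Under the hypotheses of (3), the inner limit thus exists for all large $n$ and equals $h(z^n,z^\star)$. So (3) follows from (ii). ∎
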